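\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Gl}{GL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\pol}{pol}

\title{Unbounded counterexamples to Lin and Wimmer's conjecture up to similarity, and Carlson's problem with a rank constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let \(M_C\) be the block upper triangular matrix with diagonal blocks \(A,B\) and corner \(C\).
Let \(\gamma\) be the least rank of a perturbation that makes \(A\oplus B\) similar to \(M_C\), and let \(\beta\) be the least rank when the perturbation is confined to the corner.
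A conjecture of Lin and Wimmer would imply \(\beta=\gamma\), and the recent counterexample of Shi, Zhang and Zhang still satisfies this equality.
We prove that, over every field, the possible pairs \((\gamma,\beta)\) are exactly \((0,0)\), \((1,1)\), \((1,2)\) and all pairs of integers with \(2\le\gamma\le\beta\).
The equality \(\beta=\gamma\) holds if \(A\) or \(B\) has size less than \(4\), and it can fail when both have size \(4\).
The upper bounds come from a combinatorial description of the similarity classes of the matrices \(M_C\) with \(\rank C\le r\).
\end{abstract}

\section{Introduction}

Throughout, \(K\) is an arbitrary field and \(\sim\) denotes similarity over \(K\).
Given \(A\in K^{m\times m}\), \(B\in K^{n\times n}\) and \(C\in K^{m\times n}\), put
\[
M_C=\begin{pmatrix}A&C\\0&B\end{pmatrix}.
\]
The similarity class of this matrix decides whether the Sylvester equation has a solution.

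\begin{theorem}{\rm\cite{Roth}}
There is an \(X\in K^{m\times n}\) with \(AX-XB=C\) if and only if \(M_C\sim M_0\).
\end{theorem}

Lin and Wimmer \cite{LW} conjectured a quantitative version, namely that the numbers
\[
\alpha(A,B,C)=\min_{X\in K^{m\times n}}\rank(AX-XB-C),
\qquad
\gamma(A,B,C)=\min_{P\in\Gl(m+n,K)}\rank(PM_C-M_0P)
\]
always agree.
Ferrante and Wimmer \cite{FW} confirmed this over \(\mathbb C\) when every common eigenvalue is nonderogatory for \(A\) or for \(B\), and when every common eigenvalue is semisimple for both.
Shi, Zhang and Zhang \cite{SZZ} then found a triple with \(m=n=3\), \(\alpha=2\) and \(\gamma=1\), and showed that no complex counterexample has \(\min\{m,n\}<3\).

Since \(\gamma\) sees \(C\) only through the similarity class of \(M_C\), it is natural to ask whether the conjecture holds for a suitable representative of that class.
This leads to the number
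\[
\beta(A,B,C)=\min\{\rank D:\ D\in K^{m\times n},\ M_D\sim M_C\},
\]
which lies between \(\gamma\) and \(\alpha\), and to the weaker identity
\begin{equation}\label{eq:weak}
\beta(A,B,C)=\gamma(A,B,C).
\end{equation}
We call \eqref{eq:weak} the conjecture \emph{up to similarity}.
The example of \cite{SZZ} satisfies it (Remark~\ref{rem:SZZ}).
To refute it one has to exclude every corner of small rank, and not only those of the form \(C-AX+XB\).

Describing the similarity classes of all the matrices \(M_D\) is Carlson's problem.
By a theorem of Green and Klein, the answer is given by the nonvanishing of Littlewood--Richardson coefficients; see \cite{Klein} and the survey \cite{Fulton}.
Computing \(\beta\) amounts to solving Carlson's problem under the constraint \(\rank D\le r\).
We are not aware of an earlier solution of the constrained problem, and we give one in Theorem~\ref{thm:rule}.
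Our main result says exactly how much of \eqref{eq:weak} is true.

\begin{theorem}\label{thm:main}
The following statements hold over every field.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all integers \(2\le g\le r\) there is a triple with \(\gamma=g\) and \(\beta=r\), in which \(A=B\) is nilpotent, has \(r\) Jordan blocks, and has size less than \(r\,2^{\lceil r/\lfloor g/2\rfloor\rceil}\).
\item If \(\gamma=1\), then \(\beta\le2\).
\item There is a triple with \(m=n=4\), \(\gamma=1\) and \(\beta=2\). If \(\min\{m,n\}<4\), then \(\beta=\gamma\).
\end{enumerate}
Consequently the pairs \((\gamma,\beta)\) that occur are exactly \((0,0)\), \((1,1)\), \((1,2)\) and the pairs \((g,r)\) with \(2\le g\le r\).
\end{theorem}

The examples are constructed in Section~\ref{sec:examples}.
Section~\ref{sec:rule} solves the constrained Carlson problem, and Sections~\ref{sec:one} and~\ref{sec:min} deduce the upper bounds in (ii) and (iii).

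\section{Background and quoted results}

We begin by comparing the three minima.

\begin{proposition}\label{prop:compare}
For every triple, \(\gamma\le\beta\le\alpha\), and \(\gamma=0\) implies \(\beta=0\).
Moreover,
\[
\beta(A,B,C)=\min\{\alpha(A,B,D):M_D\sim M_C\}.
\]
\end{proposition}

\begin{proof}
Conjugation by \(\left(\begin{smallmatrix}I&X\\0&I\end{smallmatrix}\right)\) takes \(M_C\) to \(M_{C-AX+XB}\), so \(\beta\le\alpha\).
If \(PM_CP^{-1}=M_D\), then \(PM_C-M_0P=(M_D-M_0)P\), so \(\gamma\le\beta\).
If \(\gamma=0\), we may take \(D=0\).
Finally, \(M_D\sim M_C\) gives \(\beta(A,B,C)=\beta(A,B,D)\le\alpha(A,B,D)\le\rank D\), which yields the formula.
\end{proof}

We write \(J_k\) for the upper triangular nilpotent Jordan block of size \(k\), \(E_{ij}\) for a matrix unit, and \(x_+=\max\{x,0\}\).

\begin{remark}\label{rem:SZZ}
The triple in \cite{SZZ} is \(A=B=J_2\oplus J_1\), \(C=\diag(1,0,1)\).
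Both \(M_C\) and \(M_{E_{23}}\) are similar to \(J_3\oplus J_2\oplus J_1\).
Thus \(\beta=\gamma=1\) for this triple.
\end{remark}

Let \(\pi\in K[z]\) be monic and irreducible.
The \emph{type} of a square matrix at \(\pi\) is the partition formed by the exponents of \(\pi\) in its elementary divisors.
For a partition \(\lambda=(\lambda_1\ge\lambda_2\ge\cdots)\), let \(|\lambda|\) be the sum of its parts, \(\ell(\lambda)\) the number of nonzero parts, and \(\lambda'_k\) the number of parts that are at least \(k\).
The next theorem is usually stated as an interlacing of invariant factors, as in \cite[Proposition~2.7]{BR}.
We state it in terms of conjugate partitions.

\begin{theorem}{\rm\cite[Theorem~1]{Silva}, \cite[Theorem~3]{Zaballa}}\label{thm:SZ}
Let \(M\) and \(M'\) be square matrices of the same size over \(K\).
There is a matrix \(E\) with \(\rank E\le r\) and \(M+E\sim M'\) if and only if, at every \(\pi\), their types \(\kappa,\nu\) satisfy \(|\kappa'_k-\nu'_k|\le r\) for all \(k\ge1\).
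\end{theorem}

To a triple of partitions \((\lambda,\mu,\nu)\) with \(|\nu|=|\lambda|+|\mu|\) we attach the numbers
\[
d(k)=\sum_i\min\{k,\lambda_i\}+\sum_i\min\{k,\mu_i\}-\sum_i\min\{k,\nu_i\},
\qquad
\Delta_k=d(k)-d(k-1).
\]
Thus \(\Delta_k=\lambda'_k+\mu'_k-\nu'_k\), and \(\nu\) is determined by \(\lambda\), \(\mu\) and \(d\).
Let \(a_k\) and \(b_k\) be the numbers of parts equal to \(k\) in \(\lambda\) and in \(\mu\).
Since \(\nu'_k\ge\nu'_{k+1}\), we have
\begin{equation}\label{eq:concave}
\Delta_k-\Delta_{k+1}\le a_k+b_k\qquad(k\ge1).
\end{equation}
If \(\lambda,\mu,\nu\) are the types of \(A,B,M_C\) at \(\pi\), Theorem~\ref{thm:SZ} gives
\begin{equation}\label{eq:gamma}
\gamma(A,B,C)=\max_\pi\max_k|\Delta_k|.
\end{equation}

The number \(\beta\) can also be found one \(\pi\) at a time.
Let \(R=K[z]_{(\pi)}\), a discrete valuation ring with uniformizer \(t=\pi\), valuation \(v\) and field of fractions \(F\).
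Write \(t^\lambda=\diag(t^{\lambda_1},\dots,t^{\lambda_{\ell(\lambda)}})\), and similarly \(t^x=\diag(t^{x_1},\dots,t^{x_r})\) for \(x\in\mathbb Z^r\).
We say that \(G\in R^{\ell(\lambda)\times\ell(\mu)}\) \emph{realizes} \((\lambda,\mu,\nu)\) if the exponents in the Smith form of
\[
T(G)=\begin{pmatrix}t^\lambda&G\\0&t^\mu\end{pmatrix}
\]
are the parts of \(\nu\), padded with zeros.
In that case \(G^{\mathsf T}\) realizes \((\mu,\lambda,\nu)\).

\begin{lemma}\label{lem:local}
Let \(M\in K^{(m+n)\times(m+n)}\).
There is a \(D\in K^{m\times n}\) with \(\rank D\le r\) and \(M_D\sim M\) if and only if, at every \(\pi\), the types of \(A,B,M\) are realized by a matrix of rank at most \(r\).
\end{lemma}

\begin{proof}
Fix \(\pi\), and choose invertible matrices over \(R\) with \(U(zI-A)U'=I\oplus t^\lambda\) and \(V'(zI-B)V=I\oplus t^\mu\).
For \(H\in R^{m\times n}\), elimination with the two identity blocks shows that
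\[
\begin{pmatrix}zI-A&H\\0&zI-B\end{pmatrix}
\]
is equivalent over \(R\) to \(I\oplus T(G)\), where \(G\) is the lower right \(\ell(\lambda)\times\ell(\mu)\) block of \(UHV\).
Taking \(H=-D\) proves necessity.

Conversely, each of the given matrices \(G\) comes from some \(H_\pi=Y_\pi Z_\pi\) with \(Y_\pi\in R^{m\times r}\) and \(Z_\pi\in R^{r\times n}\).
The Smith form of \(T(G)\) depends only on \(G\) modulo \(t^m\), and \(G\) is empty unless \(\pi\) divides \(\det(zI-A)\).
By the Chinese remainder theorem, there are polynomial matrices \(Y,Z\) of the same sizes such that \(H=YZ\) gives the required Smith form at every \(\pi\).
Write \(Y=(zI-A)Y_1+Y_0\) and \(Z=Z_1(zI-B)+Z_0\) with \(Y_0,Z_0\) constant.
Then
\[
YZ=Y_0Z_0+(zI-A)Y_1Z+Y_0Z_1(zI-B).
\]
Block column and row operations remove the last two terms, so \(D=-Y_0Z_0\) has the required properties.
\end{proof}

\section{The counterexamples}\label{sec:examples}

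Our first example is
\begin{equation}\label{eq:four}
A=J_2\oplus J_2,\qquad B=J_3\oplus J_1,\qquad C=\diag(1,0,0,1).
\end{equation}
In the standard basis \(e_1,\dots,e_4,f_1,\dots,f_4\) of \(K^4\oplus K^4\), the matrix \(M_C\) has the Jordan chains
\[
f_3\mapsto f_2\mapsto f_1\mapsto e_1\mapsto0,\qquad
f_4\mapsto e_4\mapsto e_3\mapsto0,\qquad
e_2-f_1\mapsto0.
\]
Hence \(\nu=(4,3,1)\) and \(\Delta=(1,1,-1,-1,0,\dots)\), so that \(\gamma=1\).
Note that \(M_C^4=0\) and \(\rank M_C^2=3\).

Suppose that \(M_D\sim M_C\) with \(D=\xi\eta\), where \(\xi\) is a column and \(\eta=(\eta_1,\dots,\eta_4)\) is a row.
As \(A^2=B^3=0\), we have
\[
M_D^2=\begin{pmatrix}0&A\xi\eta+\xi\eta B\\0&B^2\end{pmatrix},
\qquad
M_D^4=\begin{pmatrix}0&A\xi\eta B^2\\0&0\end{pmatrix},
\qquad B^2=E_{13}.
\]
Therefore \(A\xi=0\) or \(\eta_1=0\).
In the second case \(\eta B=(0,0,\eta_2,0)\) lies in the row space of \(B^2\).
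In both cases \(\rank M_D^2\le2\), a contradiction.
Since \(\rank C=2\), the triple \eqref{eq:four} has \(\beta=2\).

The larger examples use the following splitting lemma.
It is an elementary instance of the principle that equality in a Horn inequality forces a direct summand \cite{BDL}; here we also keep track of the rank.

\begin{lemma}\label{lem:peel}
Let \(\ell(\lambda)=s\), and let \(G\) realize \((\lambda,\lambda,\nu)\), where \(\nu=(\nu_1,\dots,\nu_{2s})\) may have zero parts.
Suppose that \(\nu_{2s}<\lambda_s\), that \(\lambda_1<\nu_1\), and that
\[
\nu_1+\nu_{2s}=2\lambda_i\quad\text{for some } i\in\{1,s\}.
\]
Delete \(\lambda_i\) from \(\lambda\), and delete \(\nu_1,\nu_{2s}\) from \(\nu\).
Then the resulting triple is realized by a matrix of rank \(\rank G-1\).
\end{lemma}

\begin{proof}
The least valuation of an entry of \(T(G)\) is \(\nu_{2s}\), and that of an entry of \(T(G)^{-1}\) is \(-\nu_1\).
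The upper right block of the inverse is \(-t^{-\lambda}Gt^{-\lambda}\).
Hence
\begin{equation}\label{eq:two}
v(G_{xy})\ge\nu_{2s},\qquad v(G_{xy})\ge\lambda_x+\lambda_y-\nu_1
\end{equation}
for all \(x,y\).
By the two strict inequalities in the hypothesis, neither minimum is attained in a diagonal block.
So each bound in \eqref{eq:two} is attained.

If \(i=s\), an entry attaining the first bound has \(\lambda_x+\lambda_y\le2\lambda_s\).
If \(i=1\), an entry attaining the second has \(\lambda_x+\lambda_y\ge2\lambda_1\).
Either way \(\lambda_x=\lambda_y=\lambda_i\).
After permuting rows and columns that belong to equal parts, we may assume that \(G_{ii}\) attains both bounds.
Then \(G_{xi}/G_{ii}\) and \(G_{ix}/G_{ii}\) have valuation at least \((\lambda_x-\lambda_i)_+\).
Put
\[
U=I-\sum_{x\ne i}\frac{G_{xi}}{G_{ii}}E_{xi},\qquad
V=I-\sum_{x\ne i}\frac{G_{ix}}{G_{ii}}E_{ix}.
\]
The matrices \(U\), \(V\), \(t^{-\lambda}Ut^\lambda\) and \(t^\lambda Vt^{-\lambda}\) all lie in \(\Gl(s,R)\), so \(T(UGV)\) is equivalent to \(T(G)\).
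Now \(UGV\) is the direct sum of \((G_{ii})\) and a matrix \(G'\) of rank \(\rank G-1\).
The summand \(\left(\begin{smallmatrix}t^{\lambda_i}&G_{ii}\\0&t^{\lambda_i}\end{smallmatrix}\right)\) has Smith exponents \(\nu_{2s}\) and \(\nu_1\).
Thus \(G'\) realizes the remaining triple.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(i)]
Put \(e=\lfloor g/2\rfloor\) and \(s=2+\lceil(r-g)/e\rceil\le\lceil r/e\rceil\).
Define intervals \(I_1\supset\dots\supset I_s\) by taking \(I_1=[0,2^s]\), and letting \(I_{j+1}\) be the right half of \(I_j\) for odd \(j\) and the left half for even \(j\).
Form a list of \(r\) intervals by writing down \(g-e\) copies of \(I_1\), then \(e\) copies of each of \(I_2,\dots,I_s\), and keeping the first \(r\) terms.
As \(r\ge g\), all copies of \(I_2\) are kept.
Write the \(i\)th term as \([c_i-h_i,c_i+h_i]\), where \(1\le h_i\le c_i<2^s\) are integers, and set
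\[
A=B=\bigoplus_{i=1}^rJ_{c_i},\qquad C=\bigoplus_{i=1}^rE_{h_i,1},
\]
the \(i\)th summand of \(C\) being of size \(c_i\).
The size of \(A\) is less than \(r2^s\).

The matrix \(\left(\begin{smallmatrix}J_c&E_{h,1}\\0&J_c\end{smallmatrix}\right)\) has at most two Jordan blocks and nilpotency index \(c+h\).
Its type is therefore \((c+h,c-h)\).
So the type \(\nu\) of \(M_C\) consists of the \(2r\) endpoints of the listed intervals, and
\[
d(k)=\sum_{i=1}^r\bigl(h_i-|k-c_i|\bigr)_+ .
\]

We first compute \(\gamma\).
Each interval contributes slope \(1\) to \(d\) on its left half and slope \(-1\) on its right half.
The total slope contributed on \(I_j\) by the copies of \(I_1,\dots,I_{j-1}\) is thus \(e-g\) for even \(j\), and \(2e-g\) for odd \(j\ge3\).
Both numbers have absolute value at most \(g-e\).
For \(1\le k\le 2^s\), let \(I_j\) be the last interval containing \([k-1,k]\).
If \(j=1\), then \(|\Delta_k|=g-e\).
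If \(j\ge2\), then \(|\Delta_k|\le(g-e)+e=g\), with equality on the right half of \(I_2\).
By \eqref{eq:gamma}, \(\gamma=g\).

We next compute \(\beta\).
Each term of the list contains all later terms.
Its midpoint is at most all later midpoints if it is a copy of \(I_j\) with \(j\) odd, and at least all of them if \(j\) is even.
Hence Lemma~\ref{lem:peel} can be applied \(r\) times in succession to any matrix \(G\) that realizes the types of \(A,B,M_C\) at \(\pi=z\).
Each application removes the first remaining term of the list and lowers the rank by one.
Thus \(\rank G=r\), and Lemma~\ref{lem:local} gives \(\beta=r\).
\end{proof}

For instance, \(g=2\) and \(r=3\) give \(A=B=J_4\oplus J_6\oplus J_5\) and \(\nu=(8,8,6,4,4)\).
The number of Jordan blocks in Theorem~\ref{thm:main}\,(i) cannot be lowered, because a realizing matrix has only \(\ell(\lambda)\) rows.

\section{Carlson's problem with a rank constraint}\label{sec:rule}

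Fix partitions with \(|\nu|=|\lambda|+|\mu|\), and an integer \(N\ge1\) larger than all their parts.
For \(x,y\in\{0,1\}^r\), define the \emph{excess} of \(x\) over \(y\) by
\[
\exc(x,y)=\max_{0\le s\le r}\ \sum_{j\le s}(x_j-y_j).
\]
An \emph{\(r\)-system} for \((\lambda,\mu,\nu)\) consists of vectors \(p(k),q(k)\in\{0,1\}^r\), \(1\le k\le N\), with the following properties.
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item For \(0\le k\le N\), the vector \(\rho(k)=\sum_{l\le k}\bigl(p(l)-q(l)\bigr)\) satisfies
\[
\rho_1(k)\ge\dots\ge\rho_r(k)\ge0,\qquad \rho_1(k)+\dots+\rho_r(k)=d(k).
\]
\item For \(1\le k<N\), we have \(\exc(p(k),p(k+1))\le b_k\) and \(\exc(q(k+1),q(k))\le a_k\).
\end{enumerate}
Thus \(d\) is written as a sum of \(r\) noncrossing lattice paths, whose turns are limited by the parts of \(\lambda\) and \(\mu\).

\begin{theorem}\label{thm:rule}
A triple \((\lambda,\mu,\nu)\) with \(|\nu|=|\lambda|+|\mu|\) is realized by a matrix of rank at most \(r\) if and only if it has an \(r\)-system.
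Hence a matrix \(M\) with the same characteristic polynomial as \(A\oplus B\) is similar to some \(M_D\) with \(\rank D\le r\) if and only if the types of \(A,B,M\) have an \(r\)-system at every \(\pi\).
\end{theorem}

The second assertion follows from the first and Lemma~\ref{lem:local}.
Condition (S2) was suggested by the description of tensor product multiplicities through modules over preprojective algebras with bounded top and socle; see \cite{Lusztig}.
Recording a Jordan type at each \(k\) follows the viewpoint of \cite{GPT}, and the passage between lattices and paths is in the spirit of \cite{KM}.
The proof uses no results from these papers.

We first prepare the proof of necessity.
Let \(W\) be a matrix over \(F\) whose Smith form over \(R\) has nonzero entries \(t^{-e_1},t^{-e_2},\dots\), with \(e_1\ge e_2\ge\cdots\).
Put \(\pol W=((e_1)_+,(e_2)_+,\dots)\), padded with zeros.
The sum of the first \(s\) terms of \(\pol W\) is
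\begin{equation}\label{eq:max}
\max_{|I|=|J|\le s}\bigl(-v(\det W_{IJ})\bigr),
\end{equation}
where the empty minor is \(1\).
The sum \(|\pol W|\) of all the terms is the length of the \(R\)-module generated by the columns of \(W\), with their entries read in \(F/R\).

\begin{lemma}\label{lem:pivot}
Let \(W'\) arise from \(W\) by multiplying some rows by \(t\), or by multiplying some columns by \(t\).
Then every term of \(\pol W-\pol W'\) is \(0\) or \(1\).
For each \(s\), some pair \((I,J)\) attains \eqref{eq:max} for both \(W\) and \(W'\).
\end{lemma}

\begin{proof}
By transposition it suffices to treat rows.
Among the entries of \(W\ne0\) of least valuation, choose one as a pivot, in an unchanged row if possible.
The same position has least valuation in \(W'\).
The two Schur complements again differ by multiplying some rows by \(t\), so we may repeat the step until they vanish.
This gives a common sequence of pivot positions.
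The valuations of the pivots are the Smith exponents of the respective matrices, in increasing order, and each grows by \(0\) or \(1\) on passing to \(W'\).
If \(s_0\) pivots of \(W\) have negative valuation, the rows and columns of the first \(\min\{s,s_0\}\) pivots form the required pair.
\end{proof}

Given \(G\in R^{\ell(\lambda)\times\ell(\mu)}\) and integers \(k,l\ge0\), define the matrix \(W(k,l)\) by
\[
W(k,l)_{ij}=t^{(l-\lambda_i)_+-\min\{k,\mu_j\}}\,G_{ij}.
\]
Let \(\phi_s(k,l)\) be the sum of the first \(s\) terms of \(\pol W(k,l)\), and let \(\phi(k,l)\) be the sum of all its terms.
By \eqref{eq:max},
\begin{equation}\label{eq:phi}
\phi_s(k,l)=\max_{|I|=|J|\le s}\Bigl(\sum_{j\in J}\min\{k,\mu_j\}-\sum_{i\in I}(l-\lambda_i)_+-v(\det G_{IJ})\Bigr).
\end{equation}

\begin{lemma}\label{lem:phi}
If \(G\) realizes \((\lambda,\mu,\nu)\), then \(d(k)=\phi(k,k)\) for all \(k\ge0\).
Moreover, for all \(s\) and all \(k,l\ge1\),
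\begin{align}
\phi_s(k,l)-\phi_s(k-1,l)&\le\phi_s(k+1,l+1)-\phi_s(k,l+1)+b_k,\label{eq:top}\\
\phi_s(k,l)-\phi_s(k,l+1)&\le\phi_s(k-1,l-1)-\phi_s(k-1,l)+a_l.\label{eq:soc}
\end{align}
\end{lemma}

\begin{proof}
By the Smith form, \(\sum_i\min\{k,\nu_i\}\) is the minimum of \(v(Z)+k(\ell(\lambda)+\ell(\mu)-u)\) over all \(u\ge0\) and all minors \(Z\) of order \(u\) of \(T(G)\).
Up to sign, the nonzero minors are the products of a nonzero \(\det G_{IJ}\) with some of the \(t^{\lambda_i}\), \(i\notin I\), and some of the \(t^{\mu_j}\), \(j\notin J\).
Therefore
\[
\sum_i\min\{k,\nu_i\}=\min_{|I|=|J|}\Bigl(v(\det G_{IJ})+k|I|+\sum_{i\notin I}\min\{k,\lambda_i\}+\sum_{j\notin J}\min\{k,\mu_j\}\Bigr).
\]
Comparison with \eqref{eq:phi} gives \(d(k)=\phi(k,k)\).

By Lemma~\ref{lem:pivot}, some pair \((I,J)\) attains \eqref{eq:phi} at both \((k,l)\) and \((k,l+1)\).
Using it as a competitor at \((k-1,l)\) and \((k+1,l+1)\), we obtain
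\begin{align*}
\phi_s(k,l)-\phi_s(k-1,l)&\le\#\{j\in J:\mu_j\ge k\},\\
\phi_s(k+1,l+1)-\phi_s(k,l+1)&\ge\#\{j\in J:\mu_j\ge k+1\}.
\end{align*}
This proves \eqref{eq:top}.
For \eqref{eq:soc}, take a pair that attains \eqref{eq:phi} at both \((k,l)\) and \((k-1,l)\).
The difference on the left is then at most \(\#\{i\in I:\lambda_i\le l\}\), and the difference on the right is at least \(\#\{i\in I:\lambda_i\le l-1\}\).
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:rule}]
Let \(G\) be a realizing matrix of rank at most \(r\).
Each \(\pol W(k,l)\) may be regarded as a vector in \(\mathbb Z^r\).
Put
\[
p(k)=\pol W(k,k)-\pol W(k-1,k),\qquad q(k)=\pol W(k-1,k-1)-\pol W(k-1,k).
\]
These vectors lie in \(\{0,1\}^r\) by Lemma~\ref{lem:pivot}.
Since \(W(0,0)=G\) has entries in \(R\), we have \(\rho(k)=\pol W(k,k)\).
So (S1) follows from Lemma~\ref{lem:phi}, and (S2) consists of \eqref{eq:top} and \eqref{eq:soc} with \(l=k\).
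\end{proof}

For sufficiency we need two lemmas, which replace a genericity argument that would require a large field.
For a square matrix \(S\) and \(0\)--\(1\) vectors \(x,y\), let \(S[x,y]\) be the submatrix with rows \(\{i:x_i=1\}\) and columns \(\{j:y_j=1\}\).
It may have no rows or no columns.
A matrix has \emph{full rank} if it is injective or surjective.

\begin{lemma}\label{lem:full}
Let \(p,p',q,q'\in\{0,1\}^s\).
Over any field there is an invertible \(s\times s\) matrix \(S\) such that \(S[p,p']\) and \(S[q,q']\) have full rank.
\end{lemma}

\begin{proof}
Label row \(i\) by \(p_iq_i\) and column \(j\) by \(p'_jq'_j\), regarded as words of length two.
We use induction on \(s\), the case \(s=0\) being trivial.

If a row and a column have the same label, place the block \((1)\) at their intersection.
If two rows have labels \(00,11\) and two columns have labels \(01,10\), or the other way round, each of the two submatrices meets the corresponding \(2\times2\) block in one entry.
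Fill that block with three ones and a zero, so that these entries are \(1\).
In either case take the direct sum with a solution for the remaining rows and columns.
Each submatrix is then unchanged or gains a direct summand \((1)\), so it still has full rank.

In the remaining case the sets of row labels and column labels are disjoint.
Either one of them has a single element, or each consists of two labels that agree in one position.
So one of \(p,p',q,q'\) is constant.
The corresponding submatrix is empty or consists of whole rows or whole columns, and it has full rank for every invertible \(S\).
A suitable permutation matrix gives the other submatrix full rank.
\end{proof}

A bar denotes reduction modulo \(t\), and dimensions are taken over \(R/tR\).

\begin{lemma}\label{lem:turn}
Let \(\rho\in\mathbb Z^r\) be weakly decreasing, and let \(p,p',q,q'\in\{0,1\}^r\).
There is a \(U\in\Gl(r,R)\) such that \(U'=t^{-\rho}Ut^\rho\) lies in \(\Gl(r,R)\) and
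\[
\dim\coker\overline U[p,p']\le\exc(p,p'),\qquad \dim\ker\overline{U'}[q,q']\le\exc(q',q).
\]
\end{lemma}

\begin{proof}
Group the indices into maximal blocks on which \(\rho\) is constant.
We have \(U'_{ij}=t^{\rho_j-\rho_i}U_{ij}\).
Hence we may prescribe \(\overline U\) as any block lower triangular matrix and \(\overline{U'}\) as any block upper triangular matrix, provided they have the same invertible diagonal blocks.
Choose these diagonal blocks by Lemma~\ref{lem:full}.

We build \(\overline U[p,p']\) one block row at a time.
A step replaces the part \(H\) already built by
\[
H_+=\begin{pmatrix}H&0\\Z&S\end{pmatrix},
\]
where \(S\) has full rank and \(Z\) is free.
Choose \(Z\) so that the induced map \(\ker H\to\coker S\) has full rank.
If this map is surjective, then \(\coker H_+\cong\coker H\).
Otherwise it is injective and \(\coker S\ne0\), so \(S\) and \(H_+\) are injective.
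Then \(\dim\coker H_+\) is the number of rows of \(H_+\) minus the number of columns, which is at most \(\exc(p,p')\).
The first bound follows by induction.
The same construction, applied to the transpose of \(\overline{U'}[q,q']\), gives the second.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:rule}]
Let an \(r\)-system be given.
For \(1\le k<N\), apply Lemma~\ref{lem:turn} to \(\rho(k)\) and \(p(k),p(k+1),q(k),q(k+1)\), obtaining \(U_k\) and \(U'_k\).
Put \(U_N=U'_N=I\), and define
\[
V_0=V'_0=I,\qquad V_k=V_{k-1}t^{-p(k)}U_k,\qquad V'_k=V'_{k-1}t^{-q(k)}U'_k.
\]
By induction, \(V'_k=V_kt^{\rho(k)}\).
Consider the lattices of columns and of rows
\[
L_k=V_kR^r\ \supseteq\ L'_k=V'_kR^r,
\qquad
\Lambda_k=t^{-k}R^{1\times r}(V'_k)^{-1}\ \supseteq\ \Lambda'_k=t^{-k}R^{1\times r}V_k^{-1}.
\]
Both inclusions are equalities for \(k=0\) and \(k=N\), and \(L_k/L'_k\) has length \(d(k)\).
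We have \(tL_k\subseteq L_{k-1}\subseteq L_k\), and likewise for the other three sequences.

Let \(1\le k<N\).
In the basis of \(L_k\) formed by the columns of \(V_{k-1}t^{-p(k)}\), the lattices \(L_{k-1}\) and \(tL_{k+1}\) are spanned by the columns of \(t^{p(k)}\) and of \(tU_kt^{-p(k+1)}\).
In the basis of \(\Lambda_k\) formed by the rows of \(t^{-k}(V'_k)^{-1}\), the lattices \(\Lambda_{k-1}\) and \(t\Lambda_{k+1}\) are spanned by the rows of \(t\,t^{-q(k)}U'_k\) and of \(t^{q(k+1)}\).
Thus Lemma~\ref{lem:turn} and (S2) give
\begin{align*}
\dim L_k/(L_{k-1}+tL_{k+1})&=\dim\coker\overline{U_k}[p(k),p(k+1)]\le b_k,\\
\dim\Lambda_k/(\Lambda_{k-1}+t\Lambda_{k+1})&=\dim\ker\overline{U'_k}[q(k),q(k+1)]\le a_k.
\end{align*}
We can therefore choose \(y_j\in L_{\mu_j}\) and \(x_i\in\Lambda_{\lambda_i}\) so that, for each \(k\), the \(y_j\) with \(\mu_j=k\) generate the first quotient and the \(x_i\) with \(\lambda_i=k\) generate the second.

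We claim that, for \(0\le k\le N\),
\begin{equation}\label{eq:generate}
L_k=L'_k+\sum_jR\,t^{(\mu_j-k)_+}y_j,\qquad
\Lambda_k=\Lambda'_k+\sum_iR\,t^{(\lambda_i-k)_+}x_i.
\end{equation}
Let \(Q_k\) be the quotient of \(L_k\) by the right side of the first equation.
Then \(Q_0=Q_N=0\).
For \(0<k<N\), inclusion and multiplication by \(t\) induce maps \(Q_{k-1}\to Q_k\) and \(Q_{k+1}\to Q_k\) whose images together generate \(Q_k\).
So, for every \(u\), the module \(Q_k\) is generated by the images of compositions of \(u\) such maps.
Each composition is induced by multiplication by \(t^w\) with \(w\ge(u-N)/2\), and it vanishes when \(u\) is large.
Hence \(Q_k=0\).
The same argument proves the second equation.

Now put
\[
G_{ij}=(t^{\lambda_i}x_i)(t^{\mu_j}y_j).
\]
The two factors lie in \(\Lambda_0=R^{1\times r}\) and \(L_0=R^r\), so \(G\) has entries in \(R\) and rank at most \(r\).
For this matrix,
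\[
W(k,k)_{ij}=\bigl(t^{k+(\lambda_i-k)_+}x_i\bigr)\bigl(t^{(\mu_j-k)_+}y_j\bigr).
\]
By \eqref{eq:generate}, the right factors generate \(L_k/L'_k\).
The left factors generate \(t^k\Lambda_k/t^k\Lambda'_k\), which is \(\operatorname{Hom}_R(L_k/L'_k,F/R)\), so they define an embedding of \(L_k/L'_k\) in \((F/R)^{\ell(\lambda)}\).
Its image is generated by the columns of \(W(k,k)\).
Thus \(\phi(k,k)=d(k)\) for \(0\le k\le N\).

Let \((\lambda,\mu,\tilde\nu)\) be the triple realized by \(G\).
By Lemma~\ref{lem:phi}, \(\tilde\nu'_k=\nu'_k\) for \(k\le N\).
As \(|\tilde\nu|=|\nu|\) and \(\nu_1<N\), it follows that \(\tilde\nu=\nu\).
\end{proof}

\section{The case \(\gamma=1\)}\label{sec:one}

In this section \((\lambda,\mu,\nu)\) is realized by some matrix \(G\), and \(|\Delta_k|\le1\) for all \(k\).
We call step \(k\) a \emph{rise}, a \emph{level step} or a \emph{fall} according as \(\Delta_k=1,0,-1\).
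\emph{Junction} \(k\) lies between steps \(k\) and \(k+1\), and its \emph{shape} is \((\Delta_k,\Delta_{k+1})\).
We place \(a_k\) marks \(\mathsf a\) and \(b_k\) marks \(\mathsf b\) on it.

\begin{lemma}\label{lem:falls}
Let \(0\le u<w\).
Suppose that \(b_k=0\) for all \(u<k<w\), or that \(a_k=0\) for all \(u<k<w\).
Then at most \(d(u)\) of the steps \(u+1,\dots,w\) are falls.
\end{lemma}

\begin{proof}
Passing to \(G^{\mathsf T}\) if necessary, we assume the first alternative.
By \eqref{eq:phi}, \(\phi\) is nonnegative, nondecreasing in its first argument and nonincreasing in its second.
For \(u\le l<w\), sum \eqref{eq:top} over \(u<k\le l\), with \(s\) large.
This gives
\[
\phi(l,l)-\phi(u,l)\le\phi(l+1,l+1)-\phi(u+1,l+1)\le\phi(l+1,l+1)-\phi(u,l+1).
\]
Hence \((-\Delta_{l+1})_+\le\phi(u,l)-\phi(u,l+1)\).
Summing over \(l\) bounds the number of falls by \(\phi(u,u)=d(u)\).
\end{proof}

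\begin{proposition}\label{prop:two}
A realizable triple with \(|\Delta_k|\le1\) for all \(k\) has a \(2\)-system.
\end{proposition}

\begin{proof}
We may assume that there is at least one mark, since otherwise all three partitions are empty.
Conditions (S1) and (S2) involve only the sequence of steps and marks.
We lengthen this sequence, construct a system for the longer one, and then shorten it again.

\emph{Inserting level steps.}
Add a level step at the beginning, and recall that \(\Delta_1=d(1)\ge0\) and \(\Delta_N=0\).
At every original junction, except the unmarked ones of shape \((1,1)\) or \((-1,-1)\), insert a long string of level steps.
Distribute the marks of the old junction among the new ones, so that each junction of shape \((1,0)\) or \((0,-1)\) receives one mark and the other marks go to distinct junctions of shape \((0,0)\).
There are enough marks: an old junction of shape \((1,1)\) or \((-1,-1)\) that we altered needs one and has one, and the other shapes are covered by \eqref{eq:concave}.

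The new sequence begins and ends with a level step, and still satisfies \eqref{eq:concave}.
Each maximal run of rises or of falls lies between level steps, and carries just one mark, at one of its ends.
So there is a level step between any two marks.

\emph{Cutting into blocks.}
Divide the marks into maximal groups of consecutive equal letters.
Select a level step between each two neighbouring groups, and also select the first and last steps.
A \emph{block} runs from one selected step to the next, both included.
The blocks contain alternately only marks \(\mathsf a\) and only marks \(\mathsf b\), and each contains at least one mark.
Suppose that a block starts at height \(d=H\) and has \(f\) falls.
The original steps in it are consecutive, and all marks between them have the same letter.
So \(f\le H\) by Lemma~\ref{lem:falls}.

In each block choose a \emph{switching junction} as follows.
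If \(f>0\), take the junction just after the \(f\)th step of the block that is not level.
If \(f=0\) and the block has a rise, take the junction just before its first rise.
If all its steps are level, take a marked junction.
Define \((p;q)\) on each step by the following table.
\[
\begin{array}{l|ccc}
&\text{rise}&\text{level}&\text{fall}\\ \hline
\mathsf a\text{-block, before the switch}&(01;00)&(01;01)&(01;11)\\
\mathsf a\text{-block, after the switch}&(10;00)&(10;10)&(10;11)\\
\mathsf b\text{-block, before the switch}&(11;10)&(10;10)&(00;10)\\
\mathsf b\text{-block, after the switch}&(11;01)&(01;01)&(00;01)
\end{array}
\]
Neighbouring blocks give the same value to the level step they share.

\emph{Checking} (S1).
Suppose that \(\rho=(H,0)\) at the start of a block, as is true for the first block.
Before the switch, a rise raises \(\rho_2\) and a fall lowers \(\rho_1\).
After \(i\) rises and \(j\) falls we have \(\rho=(H-j,i)\) with \(i+j\le f\le H\), so \(\rho_1\ge\rho_2\ge0\).
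At the switch \(i+j=f\), and so \(\rho_2\) equals the number of falls remaining in the block.
After the switch, a rise raises \(\rho_1\) and a fall lowers \(\rho_2\).
The inequalities therefore persist, and the block ends with \(\rho_2=0\).
Clearly \(\rho_1+\rho_2=d\) throughout.

\emph{Checking} (S2).
In an \(\mathsf a\)-block, \(p\) changes only from \(01\) to \(10\), and \(\exc(01,10)=0\).
Except at a switch between two level steps, \(q(k)\) and \(q(k+1)\) are comparable entry by entry, so
\[
\exc(q(k+1),q(k))=(\Delta_k-\Delta_{k+1})_+\le a_k.
\]
At a switch between two level steps the excess is \(1\), and that junction is marked.
In a \(\mathsf b\)-block, \(q\) changes only from \(10\) to \(01\), so \(\exc(q(k+1),q(k))=0\).
The same two cases give \(\exc(p(k),p(k+1))\le b_k\).

\emph{Deleting the inserted steps.}
Every inserted step has \(p=q\), so its deletion preserves (S1).
The marks on its two sides are added together, and \(\exc(x,x'')\le\exc(x,x')+\exc(x',x'')\).
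So (S2) is preserved as well.
\end{proof}

Theorem~\ref{thm:main}\,(ii) follows from \eqref{eq:gamma}, Proposition~\ref{prop:two} and Theorem~\ref{thm:rule}.

\section{Dimensional minimality over an arbitrary field}\label{sec:min}

It remains to show that neither size in \eqref{eq:four} can be reduced.
We first decide when rank one suffices.
A \emph{peak} is an interval \([u,w]\), with \(1\le u\le w\), such that \(\Delta_u=1\), \(\Delta_{w+1}=-1\) and all steps between these two are level.

\begin{lemma}\label{lem:rankone}
A realizable triple with \(|\Delta_k|\le1\) for all \(k\) has a \(1\)-system if and only if every peak contains both a part of \(\lambda\) and a part of \(\mu\).
\end{lemma}

\begin{proof}
Since \(d\ge0\), condition (S1) says that \((p;q)\) is \((1;0)\) on a rise, \((0;1)\) on a fall, and \((0;0)\) or \((1;1)\) on a level step.
Condition (S2) says that \(p\) decreases only at a mark \(\mathsf b\), and \(q\) increases only at a mark \(\mathsf a\).
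Both changes occur across a peak, which proves necessity.

Conversely, junctions after a fall or before a rise impose no condition, and a junction of shape \((1,-1)\) carries both letters by hypothesis.
It remains to assign values to each maximal run of level steps.
By \eqref{eq:concave}, junctions of shape \((1,0)\) and \((0,-1)\) are marked.
At the former, \(\mathsf a\) permits the level value \((1;1)\) and \(\mathsf b\) permits \((0;0)\).
At the latter, \(\mathsf a\) permits \((0;0)\) and \(\mathsf b\) permits \((1;1)\).
A constant value therefore works unless the run forms a peak whose two ends carry only one and the same letter.
The other letter then occurs inside the peak, and it permits the one change of value that is needed.
\end{proof}

\begin{proposition}\label{prop:min}
Over every field, \(\beta(A,B,C)=\gamma(A,B,C)\) if \(\min\{m,n\}<4\).
\end{proposition}

\begin{proof}
Fix \(\pi\), let \(G\) realize the types \((\lambda,\mu,\nu)\) of \(A,B,M_C\), and put \(g=\max_k|\Delta_k|\).
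By \eqref{eq:gamma} and Lemma~\ref{lem:local}, it suffices to realize this triple with rank at most \(g\).
If \(g=0\), the zero matrix does so.

Suppose that \(g=1\) and that rank one does not suffice.
By Theorem~\ref{thm:rule} and Lemma~\ref{lem:rankone}, after interchanging \(\lambda\) and \(\mu\) if necessary, some peak \([u,w]\) contains no part of \(\mu\).
Summing \eqref{eq:concave} over the peak shows that it contains at least two parts of \(\lambda\).
The steps \(1,\dots,w+1\) include a fall while \(d(0)=0\), so Lemma~\ref{lem:falls} shows that \(\mu\) has a nonzero part less than \(u\).
In particular \(u\ge2\).
The steps \(u,\dots,N\) include at least \(d(u)=d(u-1)+1\) falls, so the same lemma shows that \(\mu\) has a part greater than \(w\).
Thus \(|\lambda|\ge2+2\) and \(|\mu|\ge1+3\), contrary to \(\min\{m,n\}<4\).

Finally let \(g\ge2\), and assume by symmetry that \(|\lambda|\le3\).
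Unless \(\lambda=(1,1,1)\), we have \(\rank G\le\ell(\lambda)\le2\le g\).
If \(\lambda=(1,1,1)\), the Smith form of \(T(G)\) depends only on \(\overline G\).
Lifting a rank factorization of \(\overline G\) gives a realizing matrix of rank
\[
\rank\overline G=|\pol(t^{-1}G)|=\phi(1,1)=\Delta_1\le g.\qedhere
\]
\end{proof}

Together with \eqref{eq:four}, this proves Theorem~\ref{thm:main}\,(iii).
The pairs \((0,0)\) and \((1,1)\) occur for \(m=n=1\), and Proposition~\ref{prop:compare} completes the list of pairs.

\section{Conclusion}

Even after \(C\) is replaced by the best corner that gives the same similarity class, Lin and Wimmer's identity can fail, over every field, once both sizes reach \(4\).
The failure is by at most one when \(\gamma=1\).
For each fixed \(\gamma\ge2\) it is unbounded, and \(\beta\) can be as large as the number of Jordan blocks of \(A\).
In all cases Theorem~\ref{thm:rule} determines \(\beta\) from the elementary divisors of \(A\), \(B\) and \(M_C\).

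For fixed \(\gamma\ge2\), our examples have \(\beta\ge(\lfloor\gamma/2\rfloor-o(1))\log_2 n\) as \(m=n\to\infty\).
We have not proved a matching upper bound in terms of the size.
It remains open whether \(\beta\le c\,\gamma\log(m+n)\) always holds with an absolute constant \(c\).

\begin{thebibliography}{99}

\bibitem{BR}
I. Baraga\~na, A. Roca, Fixed rank perturbations of regular matrix pencils, arXiv:1907.10657.

\bibitem{BDL}
H. Bercovici, K. Dykema, W. S. Li, The Horn inequalities for submodules, Acta Sci. Math. (Szeged), 79 (2013) 17--30.

\bibitem{FW}
A. Ferrante, H. K. Wimmer, Roth's similarity theorem and rank minimization in the presence of nonderogatory or semisimple eigenvalues, Linear Multilinear Algebra, 61 (2013) 217--231.

\bibitem{Fulton}
W. Fulton, Eigenvalues, invariant factors, highest weights, and Schubert calculus, Bull. Amer. Math. Soc., 37 (2000) 209--249.

\bibitem{GPT}
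A. Garver, R. Patrias, H. Thomas, Minuscule reverse plane partitions via quiver representations, Selecta Math. (N.S.), 29 (2023).

\bibitem{KM}
M. Kapovich, J. J. Millson, A path model for geodesics in Euclidean buildings and its applications to representation theory, Groups Geom. Dyn., 2 (2008) 405--480.

\bibitem{Klein}
T. Klein, The multiplication of Schur-functions and extensions of \(p\)-modules, J. London Math. Soc., 43 (1968) 280--284.

\bibitem{LW}
M. Lin, H. K. Wimmer, The generalized Sylvester matrix equation, rank minimization and Roth's equivalence theorem, Bull. Aust. Math. Soc., 84 (2011) 441--443.

\bibitem{Lusztig}
G. Lusztig, Semicanonical bases arising from enveloping algebras, Adv. Math., 151 (2000) 129--139.

\bibitem{Roth}
W. E. Roth, The equations \(AX-YB=C\) and \(AX-XB=C\) in matrices, Proc. Amer. Math. Soc., 3 (1952) 392--396.

\bibitem{SZZ}
S. Shi, J. Zhang, Y. Zhang, A \(3\times3\) counterexample to Lin and Wimmer's rank-minimization conjecture associated with Roth's similarity theorem, arXiv:2609.07113.

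\bibitem{Silva}
F. C. Silva, The rank of the difference of matrices with prescribed similarity classes, Linear Multilinear Algebra, 24 (1988) 51--58.

\bibitem{Zaballa}
I. Zaballa, Pole assignment and additive perturbations of fixed rank, SIAM J. Matrix Anal. Appl., 12 (1991) 16--23.

\end{thebibliography}

\end{document}
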